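# A SHORT PROOF OF THE IRREPRESENTABLE CONDITION AFTER SPECTRAL DECONFOUNDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hidden confounders that act on many covariates create correlations that can prevent the Lasso from selecting the causal features. The Trim transformation counters this by capping the leading singular values of the design. Anonymous (2027) state that the irrepresentable term of the trimmed design tends to zero in probability. Their long proof combines singular subspace perturbation with a delocalization theorem for the eigenvectors of spiked covariance matrices. We give a short proof that needs neither tool. It rests on one inequality: trimming commutes with appending a column, up to a low-dimensional projection of that column and the increase in a Ky Fan norm. Averaging over columns and Talagrand's inequality show that both errors are small. The proof covers the full range of the original statement, including sub-Gaussian entries and a growing number of confounders. It also weakens the assumptions and gives a rate.

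## 1 INTRODUCTION

Selecting causal features from observational data is difficult when a few latent variables affect most covariates. The Lasso essentially requires the *irrepresentable (IRR) condition* (Zhao & Yu, 2006), which limits how well a null feature can be predicted from the causal ones. Dense confounding can destroy this condition.

Anonymous (2027), henceforth the *source paper*, study whether the Trim transformation of Ćevid et al. (2020) restores it. Their main result, Theorem 4.1, says that it does, and their guarantees for Linearized Bregman Iteration are built on that theorem. The proof splits the spectrum into three parts and bounds the trimmed Gram matrix entry by entry. It uses Wedin's theorem, the Hanson–Wright inequality, a separate argument for the smallest eigenvalue, and the delocalization theorem of Bloemendal et al. (2016), which itself rests on a local Marchenko–Pastur law. This raises a question: *Is such detailed knowledge of the singular vectors necessary?*

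We show that it is not. Our contributions are:

- We prove the theorem using elementary linear algebra and three textbook probability bounds.
- We obtain a single finite-sample estimate that controls both the cross-correlations and the Gram matrix on the support.
- We relax the sparsity condition to $s=o(\sqrt n)$ and remove all assumptions on the distribution of the confounders.

**Notations.** For a matrix $M$, let $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$ be its singular values, padded with zeros. The spectral, Frobenius and nuclear norms are $\|M\|_2\le\|M\|_F\le\|M\|_{\rm nuc}$, and $\|M\|_\infty$ is the largest $\ell_1$ norm of a row. The *Ky Fan norm* is $\|M\|_{(k)}=\sum_{l\le k}\lambda_l(M)$. We write $M_j$ for a column, $M_{j,\cdot}$ for a row, $M_S$ for the columns in $S$, and $M_{S,j}$ for the entries of column $j$ in the rows $S$. The standard basis of $\mathbb R^p$ is $e_1,\dots,e_p$. As in the source paper, $M^*=M^\top/n$.

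## 2 RELATED WORKS

**Spectral Deconfounding Methods.** Ćevid et al. (2020) introduced Trim and bounded the estimation error of the subsequent Lasso. Guo et al. (2022) used it to build confidence intervals. Jia & Rohe (2015) proved the IRR condition for the Puffer transformation when the transformed design is uniform on a Stiefel manifold. For Trim, the only earlier argument we know is that of the source paper. We keep two of its elementary steps: Weyl's bound on the trimming level, and the passage from $\ell_1$ to $\ell_2$ norms.

**Leave-One-Out Analysis and Concentration.** Deleting the noise in one column to gain independence is a standard device; see Chen et al. (2021). The closest precedent for our Lemma B.2 is Zhang & Zhou (2022), who also split an appended column along the leading singular subspace and its complement. They compare singular subspaces and need a spectral gap. We compare trimmed matrices, which requires no gap. The application of Talagrand's inequality to Ky Fan norms appears in Meckes (2004). The contraction property in Lemma B.1 is the classical one for projections onto convex sets.

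## 3 PRELIMINARIES, BACKGROUND, AND MOTIVATION

**Formulation.** The confounded linear model is

$$y=X\beta^*+U\phi+e_y,\qquad X=U\Psi^\top+E, \tag{1}$$

with $X\in\mathbb R^{n\times p}$, confounders $U\in\mathbb R^{n\times q}$ and loadings $\Psi\in\mathbb R^{p\times q}$. The entries of $E$ are i.i.d. with mean zero, variance one, and $\mathbb E\exp(E_{11}^2/K^2)\le2$ for a constant $K$. The matrix $E$ is independent of $(U,\Psi)$. The fixed vector $\beta^*$ has support $S$ of size $s\ge1$, and $T=S^c$. Only $X$ and $S$ enter the IRR condition.

**Dense Confounding and Trim Transformation.** For a singular value decomposition (SVD) $M=\sum_l\lambda_lu_lv_l^\top$ and a level $\tau\ge0$, define

$$\mathcal C_\tau(M)=\sum_l\min(\lambda_l,\tau)\,u_lv_l^\top .$$

The Trim transformation $P_m$ multiplies the $l$th singular value of $X$ by $\min\{1,\lambda_{m+1}(X)/\lambda_l(X)\}$. Hence the trimmed design is

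$$\widetilde X=P_mX=\mathcal C_\tau(X),\qquad \tau=\lambda_{m+1}(X).$$

Theorem 4.1 of the source paper asserts that $\|\widetilde X_T^*\widetilde X_S(\widetilde X_S^*\widetilde X_S)^{-1}\|_\infty\to_p0$ under the following conditions.

**Assumption 3.1** (Conditions of the source paper). The entries of $U$ are i.i.d., centered and sub-Gaussian, and:

1. $p/n\to c\in(0,\infty)$, $s=o(\sqrt{n/\log n})$ and $q=o(\sqrt{n/s})$;
2. $\max_j\|\Psi_{j,\cdot}\|_2=o_p(\sqrt{n/(qs)})$ and $\lambda_l(\Psi)=\Theta(\sqrt p)$ for $1\le l\le q$;
3. $m>q$ and $m=o(n^{1-\epsilon}/s)$ for all sufficiently small fixed $\epsilon>0$.

**Motivation.** The obstacle is that $P_m$ depends on every column of $X$. Suppose that column $j$ were pure noise, and that we could trim the other columns first and append it afterwards. Its inner products with them would then be small by independence. Our proof justifies both suppositions. A small rotation removes the confounding from column $j$, and a Ky Fan norm controls the cost of changing the order of the two operations.

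## 4 METHODOLOGY

### 4.1 The IRR Condition via Trim Transformation

**Theorem 4.1** (IRR condition after Trim). *In model (1), let $p/n\to c\in(0,\infty)$ and $m\ge q=\operatorname{rank}\Psi\ge1$. Suppose that*

$$r_n^2:=\frac{s^2}{n}+\frac{sm\log^2n}{n}+\frac{s\max_j\|\Psi_{j,\cdot}\|_2^2}{\lambda_q(\Psi)^2}\to_p0. \tag{2}$$

*Then $\|\widetilde X_S^*\widetilde X_S-I_s\|_2=O_p(r_n)$ and*

$$\|\widetilde X_T^*\widetilde X_S(\widetilde X_S^*\widetilde X_S)^{-1}\|_\infty=O_p(r_n).$$

*In particular, the IRR term tends to zero in probability under Assumption 3.1.*

For the last sentence, note that under Assumption 3.1 the three terms in (2) are $o(1/\log n)$, $o(n^{-\epsilon}\log^2n)$ and $o_p(1/q)$. The rest is proved in Appendix A.1.

*Remark 4.2.* The printed argument of the source paper does not reach all of Assumption 3.1. Its delocalization result, Lemma D.3, is stated for bounded $q$. Also, its inequalities (12) and (34) produce the term $s\sqrt q\max_j\|\Psi_{j,\cdot}\|_2/\sqrt p$. This diverges in the admissible case $q=1$, $s\asymp n^{0.4}$, $\max_j\|\Psi_{j,\cdot}\|_2\asymp n^{0.2}$. Theorem 4.1 confirms the statement in these cases too.

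### 4.2 One Estimate for the Trimmed Gram Matrix

The theorem follows from a bound in which the confounding is an arbitrary low-rank matrix. From now on, $C$ denotes a constant that depends only on $K$ and may change between occurrences.

**Proposition 4.3.** *Let $X=L+E$, with $E$ as in (1) and $L$ deterministic of rank at most $m$. Assume $1\le m<\min(n,p)$ and $n/K\le p\le Kn$, and put $\mu=\max_j\operatorname{dist}(e_j,\ker L)$. With probability at least $1-C/n$,*

$$\max_{1\le j\le p}\big\|(\widetilde X^*\widetilde X-I_p)_{S,j}\big\|_2\le C\Big(\mu+\sqrt{\frac sn}+\sqrt{\frac mn}\,\log n\Big). \tag{3}$$

The indices $j\in T$ control the cross-correlations, and the indices $j\in S$ control the matrix to be inverted. The proof is in Appendix A.2.

## 5 CONCLUSIONS AND DISCUSSIONS

The IRR condition after Trim follows from convexity and the symmetry of the noise columns. The confounding enters only through its rank and the quantity $\mu$, so its singular subspaces never have to be estimated. We have not revisited the source paper's later results on the noise term and on Bregman iteration. Our argument uses the i.i.d. structure of $E$, and extending it to correlated noise would need further work.

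## A THE IRR CONDITION FOR TRIM TRANSFORMATIONS

### A.1 Proof of Theorem 4.1

Enlarge $K$ so that $n/K\le p\le Kn$ for large $n$. Condition on $(U,\Psi)$ and apply Proposition 4.3 to $L=U\Psi^\top$. Since $\ker\Psi^\top\subseteq\ker L$,

$$\mu^2\le\max_j\Psi_{j,\cdot}(\Psi^\top\Psi)^{-1}\Psi_{j,\cdot}^\top\le\max_j\|\Psi_{j,\cdot}\|_2^2/\lambda_q(\Psi)^2 .$$

So the right side of (3) is at most $Cr_n/\sqrt s$. Summing squares over $j\in S$ gives $\|\widetilde X_S^*\widetilde X_S-I_s\|_F\le Cr_n$. With probability tending to one this is at most $1/2$, and then

$$\max_{j\in T}\big\|(\widetilde X_S^*\widetilde X_S)^{-1}\widetilde X_S^*\widetilde X_j\big\|_1\le2\sqrt s\,\max_{j\in T}\|\widetilde X_S^*\widetilde X_j\|_2\le Cr_n .$$

The left side is the IRR term. ∎

### A.2 Proof of Proposition 4.3

In this proof, *with high probability* means with probability at least $1-Cn^{-2}$. By a union bound, it suffices to prove (3) with high probability for each fixed $j$.

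Weyl's inequality and Lemma C.1 give, with high probability,

$$\|\widetilde X\|_2=\tau=\lambda_{m+1}(X)\le\|E\|_2\le C\sqrt n. \tag{4}$$

This proves (3) if $\mu\ge1/3$, so assume $\mu<1/3$. Put

$$k=2m+2,\qquad \Delta=\mu\sqrt n+\sqrt m\log n,$$

and let $E^{(i)}$ be $E$ with column $i$ set to zero.

**Step I. One noise column barely changes the Ky Fan norm.** Take norms and expectations in the identity

$$X=\frac1p\sum_{i=1}^p\big(L+E^{(i)}\big)+\frac Ep .$$

Since $\mathbb E\|E\|_{(k)}/p\le Ck\sqrt n/p\le C\sqrt m$, some deterministic index $i$ satisfies

$$\mathbb E\|L+E\|_{(k)}\le\mathbb E\|L+E^{(i)}\|_{(k)}+C\sqrt m. \tag{5}$$

We transfer this from $i$ to $j$. Lemma B.3 provides a deterministic orthogonal matrix $O$ such that columns $i$ and $j$ of $LO$ vanish and $\|O-I\|_{\rm nuc}\le16\mu$. Define

$$A=LO+E^{(j)},\qquad x=E_j,\qquad Y=LO+E=A+xe_j^\top .$$

Then $Ae_j=0$, and $A$ is independent of $x$. Every $n\times p$ matrix $F$ satisfies

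$$\|(L+F)O-(LO+F)\|_{\rm nuc}=\|F(O-I)\|_{\rm nuc}\le16\mu\|F\|_2. \tag{6}$$

By orthogonal invariance of the norm, replacing $L$ by $LO$ therefore changes each side of (5) by at most $C\mu\sqrt n$. Swapping columns $i$ and $j$ fixes $LO$ and turns the law of $E^{(i)}$ into that of $E^{(j)}$. Hence

$$\mathbb E\|Y\|_{(k)}\le\mathbb E\|LO+E^{(i)}\|_{(k)}+C\Delta=\mathbb E\|A\|_{(k)}+C\Delta .$$

Both $\|Y\|_{(k)}$ and $\|A\|_{(k)}$ are convex $\sqrt k$-Lipschitz functions of $E$. By Lemma C.2, with high probability,

$$\|Y\|_{(k)}-\|A\|_{(k)}\le C\Delta. \tag{7}$$

**Step II. Trim first, then append the column.** The matrix $A-X=L(O-I)-xe_j^\top$ has rank at most $m+1$. Weyl's inequality gives $\lambda_k(A)\le\lambda_{m+1}(X)=\tau$, so the deterministic Lemma B.2 applies to every realization.

As in that lemma, let $\Pi$ project onto the leading $\min(k-1,\operatorname{rank}A)$ left singular vectors of $A$, and set

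$$z=(I-\Pi)x,\qquad M=\mathcal C_\tau(A)+ze_j^\top .$$

We choose $\Pi$ as a measurable function of $A$ alone, so it is independent of $x$. By (11), with high probability,

$$\|\Pi x\|_2\le\sqrt k+C\log n\le C\Delta .$$

Note that $\widetilde XO=\mathcal C_\tau(XO)$. Lemmas B.1 and B.2, together with (4), (6) and (7), give

$$\begin{aligned}\|\widetilde X-M\|_2&\le\|\widetilde X(I-O)\|_2+\|\mathcal C_\tau(XO)-\mathcal C_\tau(Y)\|_F+\|\mathcal C_\tau(Y)-M\|_2\\&\le16\mu\tau+16\mu\|E\|_2+\|\Pi x\|_2+\|Y\|_{(k)}-\|A\|_{(k)}\le C\Delta .\end{aligned}$$

Both $\widetilde X$ and $M$ have spectral norm at most $\tau+\|x\|_2\le C\sqrt n$. Therefore

$$\|\widetilde X^\top\widetilde X-M^\top M\|_2\le C\sqrt n\,\Delta. \tag{8}$$

**Step III. Use independence.** By the identity in Lemma B.2,

$$(M^\top M-nI)_{S,j}=Bx+(\|z\|_2^2-n)(e_j)_S,\qquad B=A_S^\top(I-\Pi).$$

The random level $\tau$ does not appear on the right. The matrix $B$ is independent of $x$, has rank at most $s$, and satisfies $\|B\|_2\le\lambda_k(A)\le\tau$. Apply (11) conditionally on $A$, and then use (4) and Lemma C.1. With high probability,

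$$\|Bx\|_2\le C\sqrt n\,(\sqrt s+\log n),$$

$$\big|\|z\|_2^2-n\big|\le\big|\|x\|_2^2-n\big|+\|x\|_2\|\Pi x\|_2\le C\sqrt n\,\Delta .$$

With (8), this yields $\|(\widetilde X^\top\widetilde X-nI)_{S,j}\|_2\le C\sqrt n(\Delta+\sqrt s)$. Dividing by $n$ proves (3). ∎

## B TECHNICAL LEMMAS

All three lemmas are deterministic.

**Lemma B.1** (Contraction). *For matrices of equal size, $\|\mathcal C_\tau(F)-\mathcal C_\tau(G)\|_F\le\|F-G\|_F$.*

*Proof.* Let $F=\sum_l\lambda_lu_lv_l^\top$ be an SVD and put $D=\mathcal C_\tau(F)-\mathcal C_\tau(G)$. Since $\|\mathcal C_\tau(G)\|_2\le\tau$,

$$\langle F-\mathcal C_\tau(F),D\rangle=\sum_{l:\lambda_l>\tau}(\lambda_l-\tau)\big(\tau-u_l^\top\mathcal C_\tau(G)v_l\big)\ge0 .$$

By symmetry, $\langle G-\mathcal C_\tau(G),-D\rangle\ge0$. Adding gives $\langle F-G,D\rangle\ge\|D\|_F^2$, and Cauchy–Schwarz finishes the proof. ∎

**Lemma B.2** (Appending a column). *Let $A=\sum_l\lambda_l(A)u_lv_l^\top$ be an SVD, and suppose $Ae_j=0$ and $\lambda_k(A)\le\tau$. Put $r=\min(k-1,\operatorname{rank}A)$ and $\Pi=\sum_{l\le r}u_lu_l^\top$. For $x\in\mathbb R^n$, let*

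$$Y=A+xe_j^\top,\qquad z=(I-\Pi)x,\qquad M=\mathcal C_\tau(A)+ze_j^\top .$$

*Then $M^\top Me_j=A^\top z+\|z\|_2^2\,e_j$, and*

$$\|\mathcal C_\tau(Y)-M\|_2\le\|\Pi x\|_2+\|Y\|_{(k)}-\|A\|_{(k)}. \tag{9}$$

*Proof.* Let $W=(I-\Pi)Y=(I-\Pi)A+ze_j^\top$. Only the first $r$ singular values of $A$ can exceed $\tau$, so $M=\mathcal C_\tau(\Pi A)+W$. For $l\le r$, the vector $v_l$ lies in the row space of $A$ and is therefore orthogonal to $e_j$. It follows that

$$Wv_l=0,\qquad u_l^\top W=0,\qquad u_l^\top Yv_l=\lambda_l(A)\qquad(l\le r). \tag{10}$$

Also $Me_j=z$. Since $\Pi z=0$, we have $M^\top z=W^\top z=A^\top z+\|z\|_2^2e_j$, which is the identity.

Put $g=\|Y\|_{(k)}-\|A\|_{(k)}$. This is nonnegative because $A=Y(I-e_je_j^\top)$. If $W\ne0$, let $(u,v)$ be its leading singular pair. By (10), the families $u_1,\dots,u_r,u$ and $v_1,\dots,v_r,v$ are orthonormal, and $u^\top Yv=\|W\|_2$. Ky Fan's maximum principle gives

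$$\|Y\|_{(k)}\ge\sum_{l\le r}\lambda_l(A)+\|W\|_2=\|A\|_{(k)}-\lambda_k(A)+\|W\|_2 .$$

Thus $\|W\|_2\le\tau+g$, which also holds if $W=0$.

By (10) again, the SVDs of $\Pi A$ and $W$ together form an SVD of $\Pi A+W$. Hence

$$\|\mathcal C_\tau(\Pi A+W)-M\|_2=\|\mathcal C_\tau(W)-W\|_2\le g .$$

Finally, $Y-(\Pi A+W)=\Pi xe_j^\top$ has Frobenius norm $\|\Pi x\|_2$. Lemma B.1 now gives (9). ∎

**Lemma B.3** (Rotation). *Suppose $\mu=\max_l\operatorname{dist}(e_l,\ker L)<1/3$. For any $i,j$, there is an orthogonal matrix $O$ with $LOe_i=LOe_j=0$ and $\|O-I\|_{\rm nuc}\le16\mu$.*

*Proof.* Let $e$ be a unit vector at distance $d<1$ from a subspace, and let $w$ be its normalized projection onto that subspace. Let $R$ rotate $e$ to $w$ and fix $\{e,w\}^\perp$. Then $R-I$ has rank at most two and $\|R-I\|_2=\|w-e\|_2\le2d$, so $\|R-I\|_{\rm nuc}\le4d$.

Apply this to $e_i$ and $\ker L$ to obtain $R_1$ with $LR_1e_i=0$. If $i=j$, take $O=R_1$. Otherwise,

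$$\operatorname{dist}(e_j,\ker LR_1)=\operatorname{dist}(R_1e_j,\ker L)\le3\mu,$$

and a second application gives $R_2$ with $LR_1R_2e_j=0$. The vector $e_i$ lies in $\ker LR_1$ and is orthogonal to $e_j$, so it is also orthogonal to the projection of $e_j$ onto $\ker LR_1$. Thus $R_2e_i=e_i$. The matrix $O=R_1R_2$ has the required zero columns in $LO$, and $\|O-I\|_{\rm nuc}\le4\mu+12\mu$. ∎

## C SUPPORTING RESULTS FROM THE LITERATURE

We use the following matrix facts (Horn & Johnson, 1991, Chapter 3).

- *Weyl's inequality.* If $\operatorname{rank}G\le r$, then $\lambda_{l+r}(F+G)\le\lambda_l(F)$.
- *Ky Fan's maximum principle.* For orthonormal families $(u_l)$ and $(v_l)$ of equal length at most $k$, we have $\sum_lu_l^\top Fv_l\le\|F\|_{(k)}$.
- *Norm comparisons.* The function $\|\cdot\|_{(k)}$ is an orthogonally invariant norm, bounded by both $\sqrt k\|\cdot\|_F$ and $\|\cdot\|_{\rm nuc}$. Multiplying a matrix on either side by $F$ increases each singular value by a factor of at most $\|F\|_2$.

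In the next two lemmas, $E$, $n$ and $p$ are as in Proposition 4.3.

**Lemma C.1** (Operator norm bound and Bernstein's inequality; Vershynin, 2018, Theorems 4.4.5 and 2.8.1). *We have $\mathbb E\|E\|_2\le C\sqrt n$. For each $j$, with probability at least $1-Cn^{-2}$,*

$$\|E\|_2\le C\sqrt n\qquad\text{and}\qquad\big|\|E_j\|_2^2-n\big|\le C\sqrt n\log n .$$

**Lemma C.2** (Talagrand's inequality after truncation). *Let $\xi$ be $E$ or one of its columns, and let $f$ be convex and $a$-Lipschitz for the Euclidean norm of the entries. Then $|f(\xi)-\mathbb Ef(\xi)|\le Ca\log n$ with probability at least $1-Cn^{-2}$. In particular, for a fixed matrix $B$, with the same probability,*

$$\|BE_j\|_2\le\|B\|_2\big(\sqrt{\operatorname{rank}B}+C\log n\big). \tag{11}$$

*Proof.* If $\xi'$ has independent entries in $[-b,b]$, Talagrand's inequality states that, for an absolute constant $C_0$ and all $t>0$,

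$$\mathbb P\big(|f(\xi')-\mathbb Ef(\xi')|>abt\big)\le C_0e^{-t^2/C_0}.$$

See Talagrand (1995), or Corollary 4 of Meckes (2004) and the discussion after it.

Take $b=K\sqrt{8\log n}$ and $\xi'_l=\xi_l\mathbf 1\{|\xi_l|\le b\}$. There are at most $Kn^2$ entries, and each is altered with probability at most $2n^{-8}$. Hence $\mathbb P(\xi\ne\xi')\le Cn^{-6}$. Cauchy–Schwarz gives $\mathbb E\sum_l(\xi_l-\xi_l')^2\le Cn^{-2}$, so $|\mathbb Ef(\xi)-\mathbb Ef(\xi')|\le Ca/n$. Choosing $t=\sqrt{2C_0\log n}$ proves the first claim. For (11), take $f(x)=\|Bx\|_2$ and use $\mathbb E\|BE_j\|_2\le\|B\|_F\le\|B\|_2\sqrt{\operatorname{rank}B}$. ∎
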